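# Finding All Efficient Diversification Strategies According to Second-Order Stochastic Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic dominance efficiency tests classify one portfolio at a time. This paper gives an exact algorithm that finds the whole second-order (SSD) efficient set for finitely many equally likely states. The algorithm lists the set as a union of $M$ polyhedra, in time $M^2$ times a polynomial in the input length. The numbers of assets and states are both part of the input, and arbitrary ties in returns are allowed. The result holds for every return matrix when short sales are unrestricted. It also holds under linear portfolio constraints, such as a ban on short sales, if the assets are affinely independent and the active constraints are always linearly independent. With unrestricted short sales, $M$ is the least number of convex sets whose union is the frontier of efficient ranked return vectors. With constraints, the pieces are also distinguished by which constraints are active. We prove that no comparable algorithm exists for first-order dominance unless P = NP.

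*Key words:* stochastic dominance; efficient set; diversification; output-polynomial algorithms; fund separation

## 1. Introduction

Stochastic dominance (SD) compares portfolios without committing to a utility function or to a family of return distributions. Mean-variance (MV) analysis is more restrictive, but it delivers more. The critical line algorithm of Markowitz (1956) produces every MV efficient portfolio, one segment after another. Levy (1992) singled out the lack of a corresponding method as the main shortcoming of SD in finance.

Kuosmanen (2004) took Levy's problem as his starting point. He showed how to test a given portfolio for first- and second-order (FSD and SSD) efficiency against all diversified alternatives. Post (2003) developed a dual test. Later methods construct individual efficient portfolios (Roman et al. 2006) or one-parameter families of them (Ruszczyński and Vanderbei 2003). Closest to our aim, Longarela (2016) characterizes the SSD efficient set by mixed-integer linear constraints. To our knowledge, no earlier method lists that set with an effort bounded by a polynomial in the input and the output.

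General techniques do not give such a bound. One can inspect every ranking of the states that some portfolio induces, but a complete market with distinct state prices has $T!$ strict rankings and only one is efficient. One can also write the problem as a linear program with $T$ objectives (Ogryczak 2000). However, the output-sensitive bounds of Bökler and Mutzel (2015) need a fixed number of objectives. Even the vertices of a polyhedron cannot be listed in output-polynomial time unless P = NP (Khachiyan et al. 2008).

This paper answers Levy's question in the finite-state setting of Kuosmanen (2004).

- The SSD efficient set can be listed as a union of $M$ polyhedra in time $M^2$ times a polynomial in the input length (Theorem 3). We require only that the active constraints of the market set be linearly independent.
- If the only constraints are bans on short sales, then for almost all return matrices a simpler algorithm needs polynomial time per piece (Theorem 4). Here the assets may outnumber the states.
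- For FSD, it is coNP-hard to decide even whether the efficient set is a given line segment (Theorem 5).
- With unrestricted short sales, our list is a shortest description of the frontier of ranked return vectors as a union of convex sets. All its pieces have the same dimension, which is computable in polynomial time (Theorem 6).

The difficulty lies in ties. Two pieces of the efficient set may touch at a single point, at which several states exchange ranks together. A piece can have exponentially many faces on which this might happen. We attach an integer index to each configuration of ties and show that only configurations of index one have to be crossed. These are found by minimizing a submodular function, and different ones lead to different pieces. The work of finding them can therefore be charged to the output.

The analysis draws on three earlier lines of work. First, the description of efficiency by ordered state prices is due to Peleg and Yaari (1975) and Dybvig and Ross (1982). The latter also showed that the efficient set need not be convex. Second, searching through adjacent regions is standard in parametric programming (Gal and Nedoma 1972), as is interpolating between objectives to connect their optima. Third, our local analysis uses the decomposition of Moreau (1962) and the parametrization of monotone relations introduced by Minty (1962).

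Section 2 fixes the setting. Section 3 decomposes the efficient set, and §4 presents the algorithms. Section 5 discusses running times and the FSD case. Section 6 applies the results to the size of the efficient set, and §7 concludes. Proofs are in Appendix 1 and examples in Appendix 2.

## 2. Preliminaries

There are $T$ equally likely states and $N$ assets, with return vectors $Y_1,\dots,Y_N\in\mathbb R^T$ forming the matrix $Y$. Portfolio weights lie in a polyhedron $\Lambda\subset\{\lambda:\sum_i\lambda_i=1\}$. The *market set* is $\Psi=Y\Lambda$, and its elements are return *profiles*. Statements about running time assume rational data.

Let $x(y)$ be the profile $y$ ranked in nondecreasing order, and let $L_i(y)$ be the sum of its $i$ smallest entries.

**Definition 1.** Profile $y'$ *dominates* $y$ by FSD if $x(y')\ge x(y)$ and $x(y')\neq x(y)$. It dominates $y$ by SSD if $L(y')\ge L(y)$ and $L(y')\ne L(y)$. A profile in $\Psi$ is *efficient* if no profile in $\Psi$ dominates it. The SSD efficient set is denoted by $E$.

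Write
$$\Psi=\{y\in y^\circ+K:\ a_j\cdot y\ge b_j,\ j\in J\},$$
where $K$ is a linear subspace and $a_j\in K$. Let $Z(y)$ be the set of constraints active at $y$.

**Assumption A.** For every $y\in\Psi$, the vectors $a_j$, $j\in Z(y)$, are linearly independent.

With unrestricted short sales $J=\varnothing$, so Assumption A holds for every $Y$. If the assets are affinely independent, then $\Psi$ is an affine copy of $\Lambda$ and the assumption concerns only the portfolio constraints. In particular, it then holds when some or all short sales are banned. It allows a riskless asset and any pattern of ties.

A strictly positive vector $m\in\mathbb R^T$ *supports* $y\in\Psi$ if $y$ maximizes $m\cdot y'$ over $y'\in\Psi$. Equivalently,
$$m+\sum_{j\in Z(y)}\rho_ja_j\in K^\perp\quad\text{for some }\rho\ge0.\tag{1}$$
Under Assumption A the multipliers $\rho_j$ are unique. The next result is known (Peleg and Yaari 1975, Dybvig and Ross 1982).

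**Theorem 1.** *A profile $y\in\Psi$ is SSD efficient if and only if it has a supporting vector $m$ such that $y_s<y_t$ implies $m_s>m_t$.*

*Proof.* See Appendix 1.

We work with a narrower class of pairs, in which returns and prices have the same ties.

**Definition 2.** A pair $(y,m)$ is *matched* if $m$ supports $y$ and $y_s<y_t\iff m_s>m_t$ for all states $s,t$.

Matched pairs are the optimal profiles and marginal utilities of investors with differentiable, strictly increasing, strictly concave utility functions. The following lemma does not need Assumption A.

**Lemma 1.**

(a) *Every SSD efficient profile is a limit of profiles of matched pairs.*

(b) *Any two matched pairs are joined by a continuous path of matched pairs.*

(c) *In polynomial time one can find a matched pair or establish that $E=\varnothing$.*

*Proof.* See Appendix 1.

## 3. Efficient Sets

Assumption A is in force in this section and in §§4.1–4.3.

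A *ranking* $\pi$ is an ordered partition of the states into blocks. The ranking of a profile lists its level sets from lowest to highest. Let $V_\pi$ be the space of vectors that are constant on the blocks. Let $P_\pi$ be the orthogonal projection onto $V_\pi$, which averages within blocks. For $Z\subset J$ put
$$K_Z=\{h\in K:a_j\cdot h=0\text{ for all }j\in Z\}.$$

**Definition 3.** The *regime* of a matched pair $(y,m)$ is $\alpha=(Z,B,\pi)$, where $Z=Z(y)$, $B=\{j\in Z:\rho_j>0\}$, and $\pi$ is the ranking of $y$. A regime $\beta=(Z',B',\pi')$ *refines* $\alpha$, written $\beta\succeq\alpha$, if $Z'\subset Z$, $B'\supset B$, and $\pi'$ arises from $\pi$ by breaking some ties or none.

All matched pairs sufficiently close to a pair of regime $\alpha$ have regimes that refine $\alpha$.

For any triple $\alpha=(Z,B,\pi)$ with $B\subset Z$, the spaces $K_Z$ and $K_B^\perp$ are orthogonal. Define
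$$U_\alpha=(K_Z\cap V_\pi)\oplus(K_B^\perp\cap V_\pi),\qquad \delta(\alpha)=\dim V_\pi-\dim U_\alpha\ge0.\tag{2}$$

**Definition 4.** The number $\delta(\alpha)$ is the *index* of $\alpha$. A *cell* is a regime of index zero. A *wall* is a regime of index one.

To interpret the index, consider how a matched pair can leave the regime $\alpha=(Z,B,\pi)$. Let
$$C=\{h\in K_B:a_j\cdot h\ge0\text{ for all }j\in Z\setminus B\}.$$
A *deviation* from $\alpha$ is a pair $(h,g)$ of vectors in $\mathbb R^T$ satisfying three conditions:

- (D1) $h\in C$.
- (D2) $g+\sum_{j\in Z}\eta_ja_j\in K^\perp$ for some $\eta$, with $\eta_j\ge0$ and $\eta_j(a_j\cdot h)=0$ for $j\in Z\setminus B$.
- (D3) $h_s<h_t\iff g_s>g_t$ whenever $s$ and $t$ lie in one block of $\pi$.

If $(y,m)$ has regime $\alpha$, then $(y+\varepsilon h,m+\varepsilon g)$ is matched for small $\varepsilon>0$. Its regime is denoted by $\alpha[h,g]$. It is obtained by removing from $Z$ those $j$ with $a_j\cdot h>0$, adding to $B$ those $j$ with $\eta_j>0$, and breaking ties according to $h$. The *signature* of the deviation is the vector $P_\pi(h+g)\in V_\pi$.

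**Lemma 2.** *Let $\alpha$ be a regime.*

(a) *The regimes $\alpha[h,g]$ are exactly the regimes that refine $\alpha$.*

(b) *$\alpha[h,g]=\alpha$ if and only if the signature of $(h,g)$ lies in $U_\alpha$.*

(c) *For $v\in V_\pi$, let $h$ be the point of $C$ nearest to $v$. Then $d(v)=(h,v-h)$ is a deviation with signature $v$, and it depends continuously on $v$.*

(d) *Every deviation with signature $v$ is joined to $d(v)$ by a continuous path of deviations with signature $v$.*

*Proof.* See Appendix 1.

Thus the ways of leaving $\alpha$ are governed by the set $V_\pi\setminus U_\alpha$. This set is empty for a cell, has two components for a wall, and is connected otherwise.

To a cell $\gamma=(Z,B,\pi)$ we attach the polyhedron
$$E_\gamma=\{y\in\Psi\cap V_\pi:\ Z(y)\supset Z,\ y\text{ is nondecreasing along the blocks of }\pi\}.$$

**Theorem 2.** *Under Assumption A, $E$ is the union of the polyhedra $E_\gamma$ over all cells $\gamma$. Distinct cells have distinct pairs $(Z,\pi)$. Given any regime, a cell that refines it can be computed in polynomial time.*

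*Proof.* See Appendix 1.

We call the polyhedra $E_\gamma$ the *pieces* of $E$, and write $M$ for their number.

## 4. Efficient Set Algorithms

### 4.1. Crossing a Wall

Let $\alpha$ be a wall. Then $V_\pi\setminus U_\alpha$ consists of two open half-spaces, which we call the *sides* of $\alpha$.

Suppose $\gamma\succeq\beta\succeq\alpha$ and $\beta\ne\alpha$. Take deviations from $\alpha$ that lead to $\beta$ and to $\gamma$. Every point of the segment between them is a deviation leading to $\beta$ or $\gamma$. By Lemma 2(b), the signature avoids $U_\alpha$ along this segment. Hence each proper refinement of $\alpha$ lies on a well-defined side, and *further refinement does not change the side*.

Choose a block indicator $v\notin U_\alpha$. Let $\alpha^+$ and $\alpha^-$ be the cells that Theorem 2 computes from $\alpha[d(v)]$ and $\alpha[d(-v)]$. They lie on opposite sides of $\alpha$. We call $\alpha$ a *wall of* the cell $\gamma$ if $\gamma\succeq\alpha$.

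**Lemma 3.** *Let $\mathcal L$ be a nonempty set of cells. Suppose that $\alpha^+,\alpha^-\in\mathcal L$ whenever $\alpha$ is a wall of a member of $\mathcal L$. Then $\mathcal L$ contains every cell.*

*Proof.* See Appendix 1.

### 4.2. Finding the Walls

Fix a cell $\gamma=(Z,B,\pi)$. Let $I$ consist of the gaps between consecutive blocks of $\pi$, the constraints in $J\setminus Z$, and the constraints in $B$.

For $R\subset I$ define a triple $\gamma_R=(Z_R,B_R,\pi_R)$. It is obtained by closing the gaps in $R$, adding $R\cap(J\setminus Z)$ to $Z$, and removing $R\cap B$ from $B$. Every regime that $\gamma$ refines has this form for a unique $R$. Call $R$ *realizable* if $\gamma_R$ is a regime.

Consider the linear equations
$$y\in(y^\circ+K)\cap V_{\pi_R},\qquad a_j\cdot y=b_j\quad(j\in Z_R).\tag{3}$$
Put $f(R)=\delta(\gamma_R)$ if (3) is solvable, and $f(R)=\delta(\gamma_R)+1$ otherwise. The walls of $\gamma$ correspond exactly to the realizable sets $R$ with $f(R)=1$.

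**Lemma 4.**

(a) *The function $f$ is submodular, and $f(R)\ge1$ for every nonempty $R$.*

(b) *The walls of $\gamma$ can be listed with polynomial initial work and polynomial work per wall found.*

(c) *Assign to each wall $\alpha$ of $\gamma$ whichever of $\alpha^+,\alpha^-$ lies on the side opposite to $\gamma$. This assignment is one-to-one.*

*Proof.* See Appendix 1.

### 4.3. General Algorithm

*Step 1.* Find a matched pair, or stop if $E=\varnothing$. Refine its regime to a cell, and start the list with that cell.

*Step 2.* Take a listed cell $\gamma$ that has not been processed, and generate its walls. As soon as a wall $\alpha$ is found, compute $\alpha^+$ and $\alpha^-$ and add them to the list if they are new.

*Step 3.* Repeat Step 2 until every listed cell has been processed.

**Theorem 3.** *There is a polynomial $p$ such that the following holds for every market set of input length $\ell$ that satisfies Assumption A. The algorithm lists all $M$ cells, and hence the entire SSD efficient set, and stops within time $(M+1)^2p(\ell)$. For each $1\le i\le M$, the first $i$ cells are listed within time $i^2p(\ell)$.*

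*Proof.* See Appendix 1.

### 4.4. Special Case

For almost all data the search takes a simpler form. Let
$$\Lambda=\Big\{\lambda:\ \sum_i\lambda_i=1,\ \lambda_j\ge0\text{ for }j\in J\Big\},$$
where $J$ is any set of assets. We do not impose Assumption A here, so $N$ may be much larger than $T$.

Let $H$ be a set of assets that contains all those outside $J$, and let $\sigma$ be a ranking without ties. Call $(H,\sigma)$ *good* if both of the following systems are solvable:

- Weights $\lambda\in\Lambda$ vanish outside $H$ and are positive on $H\cap J$, and $Y\lambda$ increases strictly along $\sigma$.
- Prices $m>0$ decrease strictly along $\sigma$, and $m\cdot Y_i$ is largest exactly for $i\in H$.

A *pivot* exchanges two adjacent states of $\sigma$, or moves one asset of $J$ into or out of $H$.

**Theorem 4.** *For this $\Lambda$ and all $Y$ outside a set of Lebesgue measure zero, the SSD efficient weights form the union, over good pairs $(H,\sigma)$, of the polyhedra*
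$$\{\lambda\in\Lambda:\ \lambda_i=0\text{ for }i\notin H,\ Y\lambda\text{ is nondecreasing along }\sigma\}.$$
*Each has dimension $|H|-1$. Any two good pairs are connected by pivots through good pairs. Hence the good pairs can be listed with polynomial delay, using at most $2(N+T-1)$ linear feasibility problems per pair after initialization.*

*Proof.* See Appendix 1.

## 5. Computational Aspects

The degree of the polynomial in Theorem 3 depends on neither $N$ nor $T$. The number $M$ may itself be very large, and the guarantee is relative to it.

Call the active set and the ranking of a profile its *pattern*. By Theorem 2, $M$ is at most the number of patterns of efficient profiles. Patterns of inefficient profiles do not enter the bound. Under portfolio constraints one piece may be a face of another, because pieces with different active sets are counted separately. We do not claim a bound in terms of the inclusion-maximal pieces alone in that case. Without constraints, §6 shows that the list has no such redundancy.

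The FSD efficient set behaves differently. Portfolio problems involving quantiles are known to be NP-hard (Benati and Rizzi 2007). The next theorem shows that hardness persists when the task is to recognize a very simple efficient set.

**Theorem 5.** *Consider markets with affinely independent assets, one of them riskless, and no short sales. It is coNP-hard to decide whether the FSD efficient set is the segment joining the riskless asset to a given risky asset. Consequently, unless P = NP, the FSD efficient set cannot be listed as a union of polyhedra, with strict inequalities allowed, in time polynomial in the input length and the number of its patterns.*

*Proof.* See Appendix 1.

These markets satisfy Assumption A, so Theorem 3 applies to their SSD efficient sets.

## 6. Application: The Size of the Efficient Set

Kuosmanen (2004, §2) observed that the SD and MV efficient sets could not be compared in size. With unrestricted short sales, a single cell is enough to compare their dimensions.

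**Theorem 6.** *Suppose that short sales are unrestricted and $E\neq\varnothing$.*

(a) *All cells have the same blocks, in different orders. Let $V$ be the space of vectors constant on these blocks, and put $d=\dim(\Psi\cap V)$. Then $\Psi\cap V$ is the affine hull of $E$, and every piece has dimension $d$.*

(b) *The least number of funds whose affine combinations include every SSD efficient profile is $d+1$. Such funds can be computed in polynomial time.*

(c) *The frontier $\{x(y):y\in E\}$ is a union of $M$ convex sets, and of no fewer.*

*Proof.* See Appendix 1.

Part (b) is an algorithmic, finite-state counterpart of the separation theory of Ross (1978). The MV frontier is at most one-dimensional. By parts (a) and (b), the same is true of the SSD efficient set exactly when two funds suffice. By Theorem 4, for almost all return matrices with $E\ne\varnothing$, the SSD efficient set has the full dimension $N-1$.

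## 7. Concluding Remarks

When the active constraints are independent, the SSD efficient set can be found in output-polynomial time, whatever the ties in the data. The corresponding statement for FSD is false unless P = NP. Once the pieces are known, questions about all efficient portfolios become linear programs. For example, the largest weight that any efficient portfolio places on a given asset takes one linear program per piece.

Several questions remain. Our bounds are theoretical, and we report no computational experiments. We do not know whether the factor $M^2$ in Theorem 3 can always be reduced to $M$. Market sets that violate Assumption A are covered only as far as Theorem 4 applies, and higher orders of dominance are not treated.

## Appendix 1. Proofs of Mathematical Theorems

We use the following published results.

- Every Pareto maximal point of a polyhedron maximizes some linear function with strictly positive coefficients (Isermann 1974).
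- Linear and convex quadratic programs with rational data can be solved exactly in polynomial time (Kozlov et al. 1979).
- An integer-valued submodular function that can be evaluated in polynomial time can be minimized in polynomial time (Grötschel et al. 1981). Its smallest minimizer is then found by testing which elements can be excluded.
- It is NP-complete to decide whether a graph has a vertex cover of a given size (Karp 1972).

**Proof of Theorem 1.** Suppose that $m$ has the stated properties. There is a strictly increasing, strictly concave function $u:\mathbb R\to\mathbb R$ that has $m_t$ as a supergradient at $y_t$ for each $t$. For $y'\in\Psi$ with $y'\ne y$,
$$\sum_tu(y'_t)<\sum_tu(y_t)+m\cdot(y'-y)\le\sum_tu(y_t).\tag{4}$$
A dominating profile would have at least the same total utility, so $y$ is efficient.

Conversely, let $y$ be efficient. Then $L(y)$ is Pareto maximal in the polyhedron $\{z:z\le L(y')\text{ for some }y'\in\Psi\}$. Hence $y$ maximizes $\sum_iw_iL_i$ over $\Psi$ for some $w>0$.

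Put $c_i=w_i+\dots+w_T$, so that $c$ is positive and strictly decreasing. The objective at $y'$ is the minimum of $c'\cdot y'$ over the permutations $c'$ of $c$. By optimality, some convex combination $m$ of the permutations attaining the minimum at $y$ supports $y$. Each of these permutations has $c'_s>c'_t$ whenever $y_s<y_t$, and so does $m$. □

**Proof of Lemma 1.** (a) Let $y$ be efficient, and take $u$ as in (4). Convolution with narrowing, compactly supported smooth densities gives smooth, strictly increasing, strictly concave functions $u_n$. They converge to $u$ locally uniformly.

Fix a ball around $y$. By (4), for large $n$ the function $\sum_tu_n(y'_t)$ is larger at $y$ than at any point of $\Psi$ on the boundary of the ball. By concavity, it has a maximizer $y^n$ over $\Psi$ inside the ball. The pair $(y^n,u_n'(y^n))$ is matched.

(b) Let $(y^0,m^0)$ and $(y^1,m^1)$ be matched. For $i=0,1$ choose $u_i$ such that $u_i'$ is a continuous, strictly decreasing map of $\mathbb R$ onto $(0,\infty)$ with $u_i'(y^i_t)=m^i_t$. Put $u_\theta=(1-\theta)u_0+\theta u_1$ for $\theta\in[0,1]$. For $y\in\Psi$,
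$$\sum_tu_\theta(y_t)\le m^0\cdot y^0+\sum_t\big[u_\theta(y_t)-m^0_ty_t\big].$$
The right side tends to $-\infty$ as $\|y\|\to\infty$, uniformly in $\theta$. Hence the maximizer $y^\theta$ exists and stays in a bounded set. It is unique, and therefore continuous in $\theta$. The pairs $(y^\theta,u_\theta'(y^\theta))$ form the required path.

(c) By linear programming, find $\hat m$ with all entries at least one and a maximizer $\hat y$ of $\hat m\cdot y$ over $\Psi$. If none exist, then $E=\varnothing$ by Theorem 1.

Let $\mu=\max_t\hat m_t$. For $0<\varepsilon\le1$ put
$$u(r)=\tfrac12\big(r-r_-^2-\varepsilon r_+^2\big),$$
where $r_+$ and $r_-$ are the positive and negative parts of $r$. Maximizing $\sum_tu(y_t)$ over $\Psi$ is a convex quadratic program. Let $y$ be its solution.

We have $u(r)-\hat m_tr\le(\mu^2-r_+)/2$ for all $r$. Comparing $y$ with $\hat y$ therefore gives
$$\sum_t(y_t)_+\le c_0:=T\mu^2+2\hat m\cdot\hat y+\sum_t\big(|\hat y_t|+\hat y_t^2\big).$$
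The bound does not depend on $\varepsilon$. Taking $\varepsilon=1/(2c_0+2)$ makes every $u'(y_t)$ positive. Since $u'$ is strictly decreasing, $(y,u'(y))$ is matched. □

The next observation is used twice.

**Lemma A.** *Suppose that $h\cdot g=0$, that $P_\pi(h+g)=0$, and that (D3) holds for $\pi$. Then $h=g=0$.*

*Proof.* Write $P=P_\pi$. Since $Pg=-Ph$,
$$0=h\cdot g=-\|Ph\|^2+\sum_{A\in\pi}\frac1{2|A|}\sum_{s,t\in A}(h_s-h_t)(g_s-g_t).$$
By (D3) every term on the right is nonpositive, so all vanish. By (D3) again, $h$ and $g$ are constant on blocks. Hence $h=Ph=0$ and $g=Pg=0$. □

**Proof of Lemma 2.** (a) Each $\alpha[h,g]$ refines $\alpha$ by construction. Conversely, let $(y,m)$ have regime $\alpha$, and let $(y',m')$ have regime $\beta=(Z',B',\pi')\succeq\alpha$. Then $B\subset B'\subset Z'\subset Z$. It follows that $(y'-y,m'-m)$ satisfies (D1) and (D2), with $\eta=\rho'-\rho$. It satisfies (D3) because $y,m\in V_\pi$. This deviation leads to $\beta$.

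(b) We have $\alpha[h,g]=\alpha$ exactly when $h\in K_Z\cap V_\pi$ and $g\in K_B^\perp\cap V_\pi$. In that case the signature is $h+g\in U_\alpha$.

Conversely, suppose that the signature is $h_0+g_0$, with $h_0\in K_Z\cap V_\pi$ and $g_0\in K_B^\perp\cap V_\pi$. Then $(h-h_0,g-g_0)$ is a deviation with signature zero. By (D1) and (D2), the two components of any deviation are orthogonal. Lemma A gives $h=h_0$ and $g=g_0$.

(c) Condition (D2) is the optimality condition for the projection onto $C$. Condition (D3) holds because $h+g=v$ is constant on blocks. Projection onto a closed convex set is continuous.

(d) Let $(h^0,g^0)$ be a deviation with signature $v$. Write $P=P_\pi$ and $Qh=h-Ph$. By (D3), for each block $A$ there is a continuous piecewise linear function $\phi_A:\mathbb R\to\mathbb R$, with finitely many pieces and positive slopes, such that
$$\phi_A\big((Qh^0)_t\big)=-g^0_t\qquad(t\in A).$$
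For $\theta\in[0,1]$ define
$$F_\theta(h)=(1-\theta)\sum_{A\in\pi}\sum_{t\in A}\int_0^{(Qh)_t}\phi_A(r)\,dr+\frac\theta2\|Qh\|^2+\frac12\|Ph-v\|^2.$$
These functions are continuously differentiable, and strongly convex uniformly in $\theta$. Hence the minimizer $\tilde h^\theta$ over $C$ is unique and continuous in $\theta$. Put $\tilde g^\theta=-\nabla F_\theta(\tilde h^\theta)$.

The optimality conditions give (D2). Within a block, $\tilde g^\theta_t$ is a constant minus a common strictly increasing function of $\tilde h^\theta_t$, which gives (D3). Also $P\tilde g^\theta=v-P\tilde h^\theta$, so the signature is $v$.

At $\theta=0$ we have $-\nabla F_0(h^0)=Qg^0+v-Ph^0=g^0$. By (D2), $h^0$ is therefore the minimizer, and the path starts at $(h^0,g^0)$. At $\theta=1$ we have $F_1(h)=\|h-v\|^2/2$, so the path ends at $d(v)$. □

**Proof of Theorem 2.** Let $\alpha$ be a regime with $\delta(\alpha)>0$. Some block indicator $v$ lies outside $U_\alpha$. By Lemma 2, $\alpha[d(v)]$ is a proper refinement. It is computed by one convex quadratic program whose data depend only on the input and on the triple $\alpha$.

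Each proper refinement increases the number of blocks or decreases $|Z\setminus B|$. After fewer than $T+|J|$ such steps we reach a cell.

Let $\gamma$ be a cell, and let $m$ be the price vector of a pair of regime $\gamma$. By (1), $m$ supports every $y\in E_\gamma$. For such $y$, the inequality $y_s<y_t$ places $s$ in an earlier block than $t$, so $m_s>m_t$. Thus $E_\gamma\subset E$ by Theorem 1.

Conversely, the profile of a matched pair lies in $E_\gamma$ for any cell $\gamma$ that refines its regime. The finite union of the sets $E_\gamma$ is closed, so it contains $E$ by Lemma 1(a).

Finally, let $(Z,B,\pi)$ and $(Z,B',\pi)$ be cells. A price vector $m'$ of the second lies in $V_\pi$ and is orthogonal to $K_Z$. Since the first has index zero, (2) gives $m'\in K_B^\perp$. Uniqueness of the multipliers gives $B'\subset B$. By symmetry, $B=B'$. □

**Proof of Lemma 3.** For a regime $\alpha$, let $\Gamma(\alpha)$ be the nonempty set of cells that refine it. Call $\alpha$ *inside* if $\Gamma(\alpha)\subset\mathcal L$, and *outside* if $\Gamma(\alpha)\cap\mathcal L=\varnothing$. Either status passes to all refinements.

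We claim that every regime is inside or outside. We use induction on the length of the longest chain of proper refinements. A cell has no proper refinement by Lemma 2, so the claim holds for cells.

Let $\delta(\alpha)\ge1$. By Lemma 2(b) and the induction hypothesis, each deviation with signature outside $U_\alpha$ leads to a regime that has a status. Nearby deviations lead to refinements of that regime. The status is therefore constant along any continuous path of such deviations. By Lemma 2(c) and (d), it depends only on the component of $V_\pi\setminus U_\alpha$ that contains the signature. By Lemma 2(a), every member of $\Gamma(\alpha)$ is reached by such a deviation.

If $\delta(\alpha)\ge2$, there is only one component, and the claim follows. If $\delta(\alpha)=1$ and $\alpha$ is not outside, then $\alpha$ is a wall of a member of $\mathcal L$. Thus $\alpha^+,\alpha^-\in\mathcal L$, and both sides are inside. This proves the claim.

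Along a continuous path of matched pairs, the status of the regime is again locally constant. By Lemma 1(b), all regimes have the same status. Since $\mathcal L$ is nonempty, all are inside. □

**Proof of Lemma 4.** (a) Define the linear spaces
$$X(R)=\{(y,c)\in V_{\pi_R}\times\mathbb R:\ y-cy^\circ\in K,\ a_j\cdot y=cb_j\text{ for }j\in Z_R\},$$
$$W(R)=K_{B_R}^\perp\cap V_{\pi_R}.$$
The dimension of $X(R)$ is $\dim(K_{Z_R}\cap V_{\pi_R})$, plus one if (3) is solvable. Therefore
$$f(R)=1+\dim V_{\pi_R}-\dim X(R)-\dim W(R).$$

Each closed gap lowers $\dim V_{\pi_R}$ by exactly one, so this term is modular. Each element of $R$ imposes at most one fixed linear equation on $X(\varnothing)$, and at most one on $W(\varnothing)$. For $j\in B$, the latter equation sets the unique multiplier $\rho_j$ to zero. Thus $-\dim X(R)$ and $-\dim W(R)$ are rank functions up to constants, and $f$ is submodular.

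Suppose that $f(R)=0$. Then (3) has a solution $\tilde y$, and $\delta(\gamma_R)=0$. Let $(y,m)$ have regime $\gamma$. By (2) we can write
$$P_{\pi_R}(y-\tilde y+m)=h_0+g_0,\qquad h_0\in K_{Z_R}\cap V_{\pi_R},\quad g_0\in W(R).$$
Put $h=y-\tilde y-h_0$ and $g=m-g_0$. Then $h\in K_Z$ and $g\in K_B^\perp$, so $h\cdot g=0$. Also $P_{\pi_R}(h+g)=0$. Within each block of $\pi_R$, the vectors $h$ and $g$ differ from $y$ and $m$ by constants, so (D3) holds for $\pi_R$.

Lemma A gives $y=\tilde y+h_0$ and $m=g_0$. Thus $y\in V_{\pi_R}$, all constraints in $Z_R$ are active at $y$, and the multipliers of $m$ vanish outside $B_R$. Since $(y,m)$ has regime $\gamma$, this forces $R=\varnothing$.

(b) Let $D_\gamma$ be the convex set of positive vectors $m\in V_\pi\cap K_B^\perp$ that are nonincreasing along the blocks and have nonnegative multipliers. On $E_\gamma\times D_\gamma$, attach nonnegative affine *slacks* to the elements of $I$:

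- A gap has two slacks, the rise in $y$ and the fall in $m$ across it.
- A constraint $j\in J\setminus Z$ has the slack $a_j\cdot y-b_j$.
- A constraint $j\in B$ has the slack $\rho_j$.

The matched pairs of regime $\gamma_R$ are exactly the points of $E_\gamma\times D_\gamma$ at which all slacks of $R$ vanish and all other slacks are positive. In particular,
$$\text{the midpoint of pairs of regimes }\gamma_{R}\text{ and }\gamma_{R'}\text{ is matched, with regime }\gamma_{R\cap R'}.\tag{5}$$

Given a nonempty set $R$, we find the smallest wall set containing it, or learn that there is none, by alternating two operations.

*First operation.* Set the slacks of $R$ to zero. If this is infeasible, report failure. If a slack of another element then vanishes identically, add that element to $R$ and repeat. These checks are linear programs, since $m>0$ may be normalized to $m_t\ge1$. When nothing more is added, averaging feasible points shows that $R$ is realizable. Every realizable superset of the original set contains the new one.

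*Second operation.* Minimize $f$ over the supersets of $R$. By (a), the minimum is at least one. If it exceeds one, report failure. Otherwise replace $R$ by the smallest minimizer. Every superset of the original set with $f=1$ contains the new one.

Both operations only enlarge $R$, and both keep it inside every wall set that contains the original set. After at most $|I|$ rounds we have either failed or found the smallest such wall set.

Apply this procedure to every singleton. Then apply it to $R\cup\{e\}$ for every wall set $R$ found and every $e\in I\setminus R$. Any wall set $R^*$ is reached in this way: it is nonempty, and additions chosen from $R^*$ give a strictly increasing chain of wall sets inside $R^*$. The procedure is called at most $|I|$ times initially and at most $|I|$ times per wall.

(c) Suppose that distinct walls $\alpha_1,\alpha_2$ of $\gamma$ are assigned the same cell $\gamma'$. Take one matched pair from each wall. By (5), their midpoint is matched, and its regime $\beta$ satisfies $\gamma\succeq\beta\succeq\alpha_i$ for $i=1,2$. Both walls are also walls of $\gamma'$, so the same argument gives $\gamma'\succeq\beta$.

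The regime $\beta$ differs from at least one of the walls, say $\alpha_1$. By §4.1, both $\gamma$ and $\gamma'$ lie on the same side of $\alpha_1$ as $\beta$. This contradicts the choice of $\gamma'$. □

**Proof of Theorem 3.** Step 1 takes polynomial time by Lemma 1(c) and Theorem 2. The final list satisfies the hypothesis of Lemma 3, so it contains all cells. By Theorem 2, their pieces have union $E$.

By Lemma 4(c), the walls found so far for any one cell correspond to distinct cells on the list. While the list has at most $i$ members, at most $i$ cells have been taken up, and each has produced at most $i$ walls. By Lemma 4(b) and Theorem 2, the work per cell and per wall is polynomial. Both time bounds follow. □

**Proof of Theorem 4.** Consider a nonempty set $S$ of assets and a ranking $\pi$ with $q$ blocks. Membership in $V_\pi$ is expressed by $r=T-q$ independent tie equations. Outside a null set of matrices $Y$, the following statements hold for all $S$ and $\pi$.

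- (G1) The tie equations for $Y\lambda$ and the equation $\sum_i\lambda_i=1$, in unknowns $(\lambda_i)_{i\in S}$, are independent whenever they are solvable.
- (G2) The tie equations for $m$ and the $|S|-1$ equations making $m\cdot Y_i$ constant on $S$ are independent whenever they have a nonzero solution.

For (G1), the $r\times|S|$ matrix of return differences is a surjective linear image of $Y$. If $r\ge|S|$, it is almost always injective, and the system has no solution. If $r<|S|$, its rows and the row of ones are almost always independent.

For (G2), fix $i_0\in S$. The $(|S|-1)\times q$ matrix of block sums of the vectors $Y_i-Y_{i_0}$ almost always has maximal rank. A nonzero solution then forces full row rank.

Let $(y,m)$ be matched, with ranking $\pi$. Let $S'$ be the set of assets with $m\cdot Y_i=m\cdot y$. It contains all assets outside $J$, and the remaining assets have $m\cdot Y_i<m\cdot y$. Any weights $\lambda$ that produce $y$ vanish outside $S'$. By (G2), the assets in $S'$ are affinely independent, so $\lambda$ is unique. Let $S\subset S'$ consist of the assets outside $J$ and those with positive weight.

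We claim that $(H,\sigma)$ is good whenever $S\subset H\subset S'$ and $\sigma$ breaks all ties of $\pi$. By (G1), we can give small positive weights to $H\setminus S$ and adjust the weights on $S$ so that the budget holds and the ties break according to $\sigma$. By (G2), we can perturb $m$ so that its ties break in the opposite order, the assets of $H$ keep a common value, and those of $S'\setminus H$ fall slightly below it. This proves the claim.

In particular, the weights of every matched pair lie in one of the stated polyhedra. Each polyhedron is efficient by Theorem 1, and it has dimension $|H|-1$ because its strict system is solvable. By Lemma 1(a), their images cover $E$. The weights of a profile in such an image are unique, since they vanish outside the affinely independent set $H$. This gives the decomposition.

The family of good pairs attached by the claim to a matched pair is nonempty and connected by pivots. For nearby matched pairs, $S'$ can only shrink, $S$ can only grow, and ties can only break. Their families are therefore subfamilies of the given one. By Lemma 1(b), all these families lie in one connected component. Every good pair belongs to such a family.

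Lemma 1(c) supplies a first good pair. Breadth-first search then tests at most $N+T-1$ pivots per pair, with two feasibility problems for each. Reporting a pair when it leaves the queue gives polynomial delay. □

**Proof of Theorem 5.** Take a graph with vertices $1,\dots,n$ and an integer $k$ with $1\le k<n$. Create $q$ *test states*: one anchor state, one state for each vertex, and $k+1$ states for each edge. Add $q-k-1\ge1$ further states. Let $z$ equal $-1$ on the test states and $1$ on the others.

For $w$ in the unit simplex of $\mathbb R^n$, define a nonnegative vector $e(w)$, affine in $w$, as follows.

| State | Entry of $e(w)$ |
|---|---|
| anchor | $0$ |
| vertex $i$ | $4(k+1)w_i$ |
| edge $\{i,j\}$ | $2(k+1)(1-w_i-w_j)/k$ |
| other | $1$ |

Put $y(w)=-z-e(w)$. The assets are $0$, $z$, and the values of $y$ at the $n$ unit vectors. The anchor and vertex coordinates show that they are affinely independent.

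Say that a test state *fails* if its entry in $e(w)$ is at least $2$, that is, if its return in $y(w)$ is at most $-1$. Vertex $i$ fails exactly when $w_i\ge1/(2k+2)$. An edge state fails exactly when $w_i+w_j\le1/(k+1)$.

Some $w$ has at most $k$ failures if and only if the graph has a vertex cover of size $k$. Indeed, equal weights on such a cover give exactly $k$ failures. Conversely, if there are at most $k$ failures, then no edge state fails, so every edge has a failing endpoint.

*Suppose there is no such cover.* Every $y(w)$ then has at least $q$ entries that are at most $-1$. Some entries equal $-2$, and none exceeds $1$. Hence $z$ dominates $y(w)$ by FSD.

A portfolio off the segment $[0,z]$ has the form $sz+cy(w)=(s-c)z-ce(w)$, with $s\ge0$, $c>0$, and $s+c\le1$. If $s\ge c$, it is dominated by $(s-c)z$. If $s<c$, it is statewise at most $(c-s)y(w)$, and so is dominated by $(c-s)z$.

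No point of the segment dominates another, because $z$ takes both signs. By transitivity, the FSD efficient set is exactly $[0,z]$.

*Suppose there is such a cover.* For a suitable $w$, the $q$th smallest entry of $y(w)$ exceeds $-1$, and its largest entry is $1$. The inequality $x(sz)\ge x(y(w))$ would require $s\geq1$ at the largest entry and $s<1$ at the $q$th smallest. So it fails for every $s\in[0,1]$.

The set $\{y'\in\Psi:x(y')\ge x(y(w))\}$ is nonempty and compact. A member with the highest mean is FSD efficient and lies off the segment. This proves coNP-hardness.

In the first case the efficient set has three patterns. An algorithm of the stated kind would then stop within a fixed polynomial time. Run it for that long, and check by linear programming whether it has stopped with an output contained in the segment. This decides the vertex cover problem. □

**Proof of Theorem 6.** (a) Let $\pi$ be the ranking of a cell. By (2),
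$$V_\pi=(K\cap V_\pi)\oplus(K^\perp\cap V_\pi),$$
so $P_\pi K\subset K$. Since $\Psi$ meets $V_\pi$, it follows that $P_\pi\Psi\subset\Psi$.

Averaging gives $L(P_\pi y)\ge L(y)$. If $P_\pi y\ne y$, the two vectors have different norms, so $P_\pi y$ dominates $y$ by SSD. Hence $E\subset V_\pi$.

Applying this to two cells shows that each partition refines the other, so their blocks coincide. Every piece contains a point at which its order inequalities are strict. It therefore has nonempty interior relative to $\Psi\cap V$.

(b) The affine hull of $E$ has dimension $d$, so $d+1$ funds are necessary and sufficient. Step 1 of the algorithm finds one cell, and hence $V$, in polynomial time. An affine basis of $\Psi\cap V$ gives the funds.

(c) The map $y\mapsto x(y)$ is linear on each piece, so $M$ convex sets suffice.

Choose one profile from each cell, with exactly that cell's ranking. By (a), any two of them, $y$ and $y'$, order some pair of states in opposite ways. By concavity,
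$$L\big(\tfrac12(y+y')\big)\ge\tfrac12\big(L(y)+L(y')\big).$$
If equality held in every coordinate, a permutation that sorts $y+y'$ would sort both $y$ and $y'$, which is impossible. Thus the marketed profile $(y+y')/2$ dominates the ranked vector $(x(y)+x(y'))/2$. That vector is therefore not on the frontier, and no convex subset of the frontier contains both $x(y)$ and $x(y')$. At least $M$ sets are needed. □

## Appendix 2. Two Numerical Examples

**Example 1: A Single Pivot.** Take the assets of Kuosmanen's (2004) second example, $Y_1=(1,4)$, $Y_2=(3,2.5)$, and $Y_3=(1.5,1)$, with no short sales. There are two cells, and both rank State 2 below State 1.

The first cell holds only Asset 2 and has prices with $1<m_2/m_1<4/3$. At the ratio $4/3$, the multiplier of Asset 1 vanishes, which is a wall. The cell beyond it holds Assets 1 and 2 at prices $(3,4)$. Its piece ends where the two returns become equal. The efficient set is given by $0\le\lambda_1\le1/7$ and $\lambda_3=0$.

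**Example 2: Pivots Alone Can Fail.** Allow short sales, and let
$$Y_1=(0,0,1,1),\qquad Y_2=(1,0,0,0),\qquad Y_3=(0,1,1,-1).$$
The profiles are $y=(\lambda_2,\ \lambda_3,\ 1-\lambda_2,\ 1-\lambda_2-2\lambda_3)$. Up to scale, the supporting vectors are $m=(2+c,\,2,\,1+c,\,1)$ with $c>-1$. Theorem 1 gives the following cases.

| Prices | Necessary order of returns | Efficient weights |
|---|---|---|
| $-1<c<0$ | $y_2\le y_1\le y_4\le y_3$ | $0\le\lambda_3\le\lambda_2,\ \lambda_2+\lambda_3\le\frac12$ |
| $c=0$ | $y_1=y_2\le y_3=y_4$ | $\lambda_2=\lambda_3=0$ |
| $0<c<1$ | $y_1\le y_2\le y_3\le y_4$ | $\lambda_2\le\lambda_3\le0$ |
| $c\ge1$ | $y_1\le y_3\le y_2\le y_4$ | none |

The efficient set consists of a triangle and a two-dimensional cone that meet only at $Y_1$. Their rankings differ by two exchanges. A search by single pivots, or through shared edges, finds only one of them.

At the common point, $\dim V_\pi=2$, $K\cap V_\pi=\{0\}$, and $K^\perp\cap V_\pi$ is spanned by $(2,2,1,1)$. The index is one, so the algorithm of §4.3 finds this wall and crosses it.

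## References

Benati, S., R. Rizzi. 2007. A mixed integer linear programming formulation of the optimal mean/Value-at-Risk portfolio problem. *Eur. J. Oper. Res.* **176** 423–434.

Bökler, F., P. Mutzel. 2015. Output-sensitive algorithms for enumerating the extreme nondominated points of multiobjective combinatorial optimization problems. *Algorithms – ESA 2015*. Springer, Berlin, 288–299.

Dybvig, P. H., S. A. Ross. 1982. Portfolio efficient sets. *Econometrica* **50** 1525–1546.

Gal, T., J. Nedoma. 1972. Multiparametric linear programming. *Management Sci.* **18** 406–422.

Grötschel, M., L. Lovász, A. Schrijver. 1981. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica* **1** 169–197.

Isermann, H. 1974. Proper efficiency and the linear vector maximum problem. *Oper. Res.* **22** 189–191.

Karp, R. M. 1972. Reducibility among combinatorial problems. R. E. Miller, J. W. Thatcher, eds. *Complexity of Computer Computations*. Plenum, New York, 85–103.

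Khachiyan, L., E. Boros, K. Borys, K. Elbassioni, V. Gurvich. 2008. Generating all vertices of a polyhedron is hard. *Discrete Comput. Geom.* **39** 174–190.

Kozlov, M. K., S. P. Tarasov, L. G. Khachiyan. 1979. Polynomial solvability of convex quadratic programming. *Soviet Math. Dokl.* **20** 1108–1111.

Kuosmanen, T. 2004. Efficient diversification according to stochastic dominance criteria. *Management Sci.* **50** 1390–1406.

Levy, H. 1992. Stochastic dominance and expected utility: Survey and analysis. *Management Sci.* **38** 555–593.

Longarela, I. R. 2016. A characterization of the SSD-efficient frontier of portfolio weights by means of a set of mixed-integer linear constraints. *Management Sci.* **62** 3549–3554.

Markowitz, H. M. 1956. The optimization of a quadratic function subject to linear constraints. *Naval Res. Logist. Quart.* **3** 111–133.

Minty, G. J. 1962. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29** 341–346.

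Moreau, J.-J. 1962. Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires. *C. R. Acad. Sci. Paris* **255** 238–240.

Ogryczak, W. 2000. Multiple criteria linear programming model for portfolio selection. *Ann. Oper. Res.* **97** 143–162.

Peleg, B., M. E. Yaari. 1975. A price characterization of efficient random variables. *Econometrica* **43** 283–292.

Post, T. 2003. Empirical tests for stochastic dominance efficiency. *J. Finance* **58** 1905–1931.

Roman, D., K. Darby-Dowman, G. Mitra. 2006. Portfolio construction based on stochastic dominance and target return distributions. *Math. Programming* **108** 541–569.

Ross, S. A. 1978. Mutual fund separation in financial theory: The separating distributions. *J. Econom. Theory* **17** 254–286.

Ruszczyński, A., R. J. Vanderbei. 2003. Frontiers of stochastically nondominated portfolios. *Econometrica* **71** 1287–1297.
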